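\documentclass{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb,bm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\X}{\bm{X}}
\newcommand{\E}{\bm{E}}
\newcommand{\V}{\textbf{var}}
\newcommand{\C}{\textbf{cov}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title[Normality of a Graph-based Test for Random Effects]{A Short Proof of Asymptotic Normality for a Graph-theoretic Test of Random Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the rank-based graph test for random effects introduced by Chu and Bai, and give a short, self-contained proof that its statistic is asymptotically normal under the permutation null distribution. The proof works with the permuted labels throughout. It combines an exact identity for swaps of two labels with an elementary variance inequality, and it invokes no other central limit theorem. Only one of the four original conditions is needed, and only to bound the largest weighted degree of the graph. The same argument yields a finite-sample error bound whose constants do not depend on the number or the sizes of the clusters.
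\end{abstract}
\maketitle

\section{Introduction}

Observations are often collected in groups, such as plants in a block or patients in a hospital, and an analyst must decide whether the grouping calls for a random effect. With many covariates, a test that avoids fitting a mixed model is attractive. \citet{chubai} constructed such a test from the association measures of \citet{fr}. They join observations with similar covariates by edges, weight each edge by a rank computed from the responses, and add up the weights that fall within groups. Their main result, Theorem 3.1 of their paper, states that under four conditions the standardized sum is asymptotically normal when the group labels are permuted at random.

In this work, we give a simpler proof of that theorem. The obstacle is that the group sizes are fixed, so that even disjoint edges are dependent. The usual remedy for graph-based tests is a detour through independent labels, known as the bootstrap null distribution. One proves a joint limit for the statistic and the group sizes from a normal approximation theorem for locally dependent sums \citep{chenshao}. One then compares the moments under the two null distributions, and finally conditions on the group sizes, an event of vanishing probability. See, for example, \citet{chenfriedman} and \citet{baichu}, and \citet{zhuchen} for a refinement with weaker conditions. The conditions of \citet{chubai} have the form that this method produces. Their own proof is deferred to an appendix that was not part of the text available to us, so our comparison is with the method as it appears in these papers.

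Our proof needs none of these steps. We add an explicit linear term to the statistic, chosen so that the average change of the sum under a swap of two labels is an exact multiple of the centered statistic. A Taylor expansion then reduces normality to the concentration of one random variable. Its variance is bounded without computing fourth moments or classifying subgraphs, because two disjoint swaps interact only through the edges that join them.

Limit theory for doubly indexed permutation statistics goes back to \citet{daniels}; later contributions include \citet{pham} and \citet{zhao}. The closest arguments to ours use label swaps within Stein's method. \citet{ghosh} treat a two-sample edge count on a graph where each node has at most two neighbors, and they also control a conditional variance through the effect of one further swap. \citet{liu} obtain moderate deviations for general doubly indexed statistics from an antisymmetric function and an identity with a remainder, followed by term-by-term moment estimates. Their error contains $N\delta^3$, where $N$ is the sample size and $\delta$ bounds the standardized contribution of one index, and this need not vanish in the present setting. By a martingale method, \citet{wu} obtain process limits for splits into two groups, under spectral conditions that admit some dense graphs not covered here. For two independently assigned labels, \citet{athreya} characterize normality of the unweighted count.

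Our general tools are borrowed. Summation by parts against an antisymmetric function is due to \citet{stein}, and obtaining that function from a Poisson equation appears in \citet{chatterjee05}. Bounding the resulting variance by second differences is the idea behind the second-order Poincar\'e inequalities of \citet{chatterjee09}. Our variance inequality is a weak form of the spectral gap of \citet{ds}; see also Lemma 2.1 of \citet{cgr}. What we add is the explicit solution of the Poisson equation for this statistic, together with short estimates that handle arbitrary nonnegative weights and unequal groups at once. Every tool is proved below, apart from L\'evy's continuity theorem.

\subsection{Notation and assumptions}

The data are pairs $(X_i,Y_i)$, $i=1,\ldots,N$, divided into $I$ clusters of sizes $n_1,\ldots,n_I$. Let $L_i$ be the cluster label of observation $i$, and put $\pi_s=n_s/N$. Under the permutation null distribution the data are held fixed, and $L=(L_1,\ldots,L_N)$ is uniform over all label vectors with the given cluster sizes. The symbols $\PP$, $\E$, $\V$ and $\C$ refer to this distribution, and $\|f\|=(\E f^2)^{1/2}$. The letters $e$, $\rho$ and $\tau$ range over all $\binom N2$ unordered pairs of distinct indices.

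\section{A Graph-based Test for Random Effects}

\subsection{Test Statistic}

Let $G_{\X}$ be a similarity graph on the covariates, viewed as a set of ordered pairs $(i,j)$ with $i\ne j$. Nothing below depends on whether an undirected edge is listed in one orientation or in both. Edge $(i,j)$ carries the normalized rank $R_i(j)=(r_{ij}-1)/N$, where $r_{ij}$ is the rank of $Y_j$ by distance from $Y_i$. The proofs use only that $R_i(j)\ge0$. The statistic of \citet{chubai} is
\[
Z_I=\frac{\mathcal V_I-\E(\mathcal V_I)}{\sigma},\qquad
\mathcal V_I=\sum_{(i,j)\in G_{\X}}R_i(j)\,\mathbf 1\{L_i=L_j\},\qquad
\sigma^2=\V(\mathcal V_I).
\]

It is convenient to merge the two orientations. Let $a_{ij}$ indicate that $(i,j)\in G_{\X}$, and for $e=\{i,j\}$ define
\[
w_e=w_{ij}=a_{ij}R_i(j)+a_{ji}R_j(i),\qquad \xi_e=\xi_{ij}=\mathbf 1\{L_i=L_j\}.
\]
Then $\mathcal V_I=\sum_e w_e\xi_e$. We also set
\[
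d_i=\sum_{j\ne i}w_{ij},\qquad D=\max_i d_i,\qquad R_{\X,1}=\sum_{(i,j)\in G_{\X}}R_i(j)^2 .
\]
The \textit{weighted degree} $d_i$ is the total rank of the edges containing node $i$. The following lower bound is all that we need to know about the variance.

\begin{lemma}\label{lem:var}
Let $N\ge4$ and $\kappa=\sum_{s}\pi_s^2(1-\pi_s)^2$. Then
\[
\sigma^2\ge\kappa R_{\X,1}-23D^2 .
\]
\end{lemma}

The proof is given in Appendix \ref{app:var}.

\section{Theoretical Results}

\subsection{Asymptotic Null Distribution}

The original conditions involve two neighborhoods of an edge $(i,j)$. The set $A_{(i,j)}$ consists of the edges of $G_{\X}$ that contain $i$ or $j$. The set $B_{(i,j)}\supseteq A_{(i,j)}$ consists of the edges that meet some member of $A_{(i,j)}$. Write $R_{A_{(i,j)}}$ and $R_{B_{(i,j)}}$ for the total ranks of these sets. The conditions of \citet{chubai} are:
\begin{enumerate}
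\item $|G_{\X}|=O(N^\alpha)$ with $1\le\alpha<1.5$;
\item $R_{A_{(i,j)}}=O(|A_{(i,j)}|R_i(j))$ for every $(i,j)\in G_{\X}$;
\item $\sum_{(i,j)\in G_{\X}}(R_i(j)|A_{(i,j)}|)^2=o(R_{\X,1}N^{0.5})$;
\item $\sum_{(i,j)\in G_{\X}}R_i(j)R_{A_{(i,j)}}R_{B_{(i,j)}}=o(R_{\X,1}^{1.5})$.
\end{enumerate}
It is understood that $R_{\X,1}>0$, since otherwise the statistic is identically zero. Their theorem assumes all four conditions, and is therefore contained in the following one.

\begin{theorem}\label{thm:limit}
Let $I$ be fixed, and let $N\to\infty$ with $n_s/N\to p_s\in(0,1)$ for each $s$. Suppose that Condition (4) holds or, more generally, that $D^2=o(R_{\X,1})$. Then $\sigma>0$ for all large $N$, and under the permutation null distribution
\[
Z_I\xrightarrow{\mathcal D}\mathcal N(0,1).
\]
\end{theorem}

Thus rejecting when $Z_I$ falls below a standard normal quantile gives a test of the corresponding asymptotic level.

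The proof is given in Appendix \ref{app:limit}. The condition on $D$ rules out nodes that carry too much rank, but it allows fairly dense graphs. For example, suppose that every node lies on $O(k)$ edges and that $R_{\X,1}$ has order $Nk$. Then $k=o(N)$ suffices, whereas Condition (1) already forces $k=o(\sqrt N)$.

\subsection{Finite-Sample Bound}

We obtain Theorem \ref{thm:limit} from an inequality that holds for every graph and all cluster sizes.

\begin{theorem}\label{thm:bound}
If $\sigma>0$, then for every real $t$,
\[
\bigl|\E e^{\ii tZ_I}-e^{-t^2/2}\bigr|\le\bigl(14t^2+2|t|^3\bigr)\frac{D}{\sigma}.
\]
\end{theorem}

The proof is given in Appendix \ref{app:bound}. We have not tried to optimize the constants.

\section{Conclusion}

The null limit of the Chu--Bai statistic follows from comparing its largest weighted degree with its standard deviation. Working directly with label swaps removes the bootstrap null distribution from the argument, and shows that three of the four original conditions can be dropped. The number of clusters may also grow: by Lemma \ref{lem:var} and Theorem \ref{thm:bound}, normality holds whenever $D^2=o(\kappa R_{\X,1})$. For $I\ge2$ clusters of equal size, this reads $ID^2=o(R_{\X,1})$. We have studied only the null distribution. Consistency of the test, which \citet{chubai} treat separately, is not considered here.

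\appendix
\section{Proofs}
\numberwithin{equation}{section}

\subsection{Proof of Lemma \ref{lem:var}}\label{app:var}

Let $\bar w$ be the average of $w_e$ over all pairs, so that $\bar d=(N-1)\bar w$ is the average of the $d_i$. Since $\sum_e\xi_e$ is constant and all the $\xi_e$ have the same mean,
\[
\mathcal V_I-\E(\mathcal V_I)=\sum_e(w_e-\bar w)\xi_e .
\]
The moment $\E(\xi_e\xi_{e'})$ depends only on $|e\cap e'|\in\{0,1,2\}$. Calling its values $m_0,m_1,m_2$, we have
\[
\E(\xi_e\xi_{e'})=m_0+(m_1-m_0)|e\cap e'|+(m_2-2m_1+m_0)\mathbf 1\{e=e'\}.
\]
Multiply by $(w_e-\bar w)(w_{e'}-\bar w)$ and sum. The constant term drops out, leaving
\begin{equation}\label{eq:var}
\sigma^2=(m_1-m_0)\sum_i(d_i-\bar d)^2+(m_2-2m_1+m_0)\sum_e(w_e-\bar w)^2 .
\end{equation}

Put $q=\sum_s\pi_s^2$ and $r=\sum_s\pi_s^3$. If the labels were drawn with replacement, then $m_2,m_1,m_0$ would equal $q,r,q^2$. Among $\ell$ such draws, some item is repeated with probability at most $\binom\ell2/N$, and given no repetition the draws form a sample without replacement. Hence $m_2,m_1,m_0$ differ from $q,r,q^2$ by at most $1/N$, $3/N$, $6/N$, respectively. Now $r\ge q^2$ by Cauchy--Schwarz, and $q-2r+q^2\ge\kappa$ because $q^2\ge\sum_s\pi_s^4$. The two coefficients in \eqref{eq:var} are therefore at least $-9/N$ and $\kappa-13/N$. Both sums in \eqref{eq:var} lie in $[0,ND^2]$, and
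\[
\sum_e(w_e-\bar w)^2=\sum_ew_e^2-\frac{N\bar d^{\,2}}{2(N-1)}\ge R_{\X,1}-D^2 .
\]
Thus $\sigma^2\ge\kappa(R_{\X,1}-D^2)-22D^2$, and the lemma follows since $\kappa\le1$. \qed

\subsection{Proof of Theorem \ref{thm:limit}}\label{app:limit}

Choose a node of weighted degree $D$. Every edge $(i,j)$ containing it satisfies $R_{B_{(i,j)}}\ge R_{A_{(i,j)}}\ge D$, and the ranks of these edges add up to $D$. The sum in Condition (4) is therefore at least $D^3$, so that condition implies $D^2=o(R_{\X,1})$.

Now assume $D^2=o(R_{\X,1})$. Since $\kappa\to\sum_sp_s^2(1-p_s)^2>0$, Lemma \ref{lem:var} shows that $\sigma>0$ for large $N$ and that $D/\sigma\to0$. Theorem \ref{thm:bound} and L\'evy's continuity theorem give the result. \qed

\subsection{Proof of Theorem \ref{thm:bound}}\label{app:bound}

For a function $f$ of the labels, let $f^\tau$ be its value after the two labels at the positions in $\tau$ are exchanged, and put $\Delta_\tau f=f^\tau-f$. A swap is an involution that preserves the law of $L$, so
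\begin{equation}\label{eq:parts}
\E(f\,\Delta_\tau g)=\E(g\,\Delta_\tau f)=-\tfrac12\E(\Delta_\tau f\,\Delta_\tau g).
\end{equation}
We begin with the classical variance inequality mentioned in the introduction.

\begin{lemma}\label{lem:poincare}
Every real function $f$ of the labels satisfies $\V(f)\le\frac2N\sum_\tau\|\Delta_\tau f\|^2$.
\end{lemma}

\begin{proof}
Let $M_k=\E(f\mid L_1,\ldots,L_k)-\E(f\mid L_1,\ldots,L_{k-1})$. Then $\V(f)=\sum_{k=1}^{N-1}\|M_k\|^2$ and $\E(fM_k)=\|M_k\|^2$. Given the first $k-1$ labels, $L_k$ is a uniform draw from those remaining, and $M_k$ has mean zero. This says that $M_k+\sum_{j>k}M_k^{\{k,j\}}=0$, or equivalently
\[
(N-k+1)M_k=-\sum_{j>k}\Delta_{\{k,j\}}M_k .
\]
Multiply by $f$ and take expectations. By \eqref{eq:parts} and Cauchy--Schwarz,
$(N-k+1)\|M_k\|\le\sum_{j>k}\|\Delta_{\{k,j\}}f\|$. A second use of Cauchy--Schwarz gives
\[
\V(f)\le\sum_{k=1}^{N-1}\frac1{N-k}\sum_{j>k}\|\Delta_{\{k,j\}}f\|^2 .
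\]
The same holds for every ordering of the $N$ positions. Averaging over all orderings replaces each of the $N-1$ outer summands by $\binom N2^{-1}\sum_\tau\|\Delta_\tau f\|^2$.
\end{proof}

To prove the theorem, divide all weights by $\sigma$. We may thus assume that $\sigma=1$, and we write $Z=Z_I=\sum_ew_e\xi_e+\text{const}$. Define
\[
H=\frac1N\sum_id_i\,n_{L_i},\qquad U=Z+H,\qquad
\Gamma(f,g)=\frac1{4(N-1)}\sum_\tau\Delta_\tau f\,\Delta_\tau g .
\]
For $\tau=\{i,j\}$ we have $|\Delta_\tau Z|\le d_i+d_j$ and $|\Delta_\tau H|\le|d_i-d_j|$. Hence
\begin{equation}\label{eq:first}
|\Delta_\tau Z|\le3D,\qquad|\Delta_\tau U|\le3D .
\end{equation}

\medskip\noindent\textit{Step 1: An exact identity.}
Only swaps that move exactly one of $i$ and $j$ can change $\xi_{ij}$. Swapping $i$ with $k\notin\{i,j\}$ turns $\xi_{ij}$ into $\xi_{kj}$, and $\sum_{k\notin\{i,j\}}\xi_{kj}=n_{L_j}-1-\xi_{ij}$. Adding the swaps that move $j$, we find
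\[
\sum_\tau\Delta_\tau\xi_{ij}=n_{L_i}+n_{L_j}-2-2(N-1)\xi_{ij}.
\]
Similarly, $\sum_\tau\Delta_\tau n_{L_i}=\sum_k(n_{L_k}-n_{L_i})=\sum_sn_s^2-Nn_{L_i}$. Summing these relations with weights $w_{ij}$ and $d_i/N$ gives
\[
\sum_\tau\Delta_\tau Z=NH-2(N-1)Z+\text{const},\qquad
\sum_\tau\Delta_\tau H=-NH+\text{const}.
\]
The terms $NH$ cancel in $U=Z+H$, which is the reason for introducing $H$. By \eqref{eq:parts}, $\E\Gamma(f,g)=-\C(\sum_\tau\Delta_\tau f,\,g)/(2N-2)$. So for every $g$,
\begin{equation}\label{eq:identity}
\E\Gamma(U,g)=\E(Zg),\qquad \E\Gamma(H,g)=\theta\,\C(H,g),
\end{equation}
where $\theta=N/(2N-2)\in[\frac12,1]$.

In particular, $Q=\Gamma(U,Z)$ has mean $1$. With $c=\C(H,Z)$, we also get $\E\Gamma(U,U)=1+c$ and $\E\Gamma(Z,Z)=1-\theta c$. The latter is nonnegative, so $c\le2$ and
\begin{equation}\label{eq:energy}
\E\Gamma(U,U)+\E\Gamma(Z,Z)=2+(1-\theta)c\le3 .
\end{equation}

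\medskip\noindent\textit{Step 2: Concentration of $Q$.}
We claim that both $|\Delta_\rho\Delta_\tau Z|$ and $|\Delta_\rho\Delta_\tau U|$ are at most
\[
K_{\rho\tau}=
\begin{cases}
6D&\text{if }\rho\cap\tau\ne\emptyset,\\
2\sum_{i\in\rho,\,j\in\tau}w_{ij}&\text{if }\rho\cap\tau=\emptyset .
\end{cases}
\]
The first case follows from \eqref{eq:first}. In the second case the two swaps commute, so $\Delta_\rho\Delta_\tau$ annihilates any function that ignores the labels in $\rho$ or ignores those in $\tau$. It therefore annihilates each term of $H$, and each $\xi_e$ except when $e$ joins $\rho$ to $\tau$. For those pairs $|\Delta_\rho\Delta_\tau\xi_e|\le2$, which proves the claim.

The matrix $K$ is symmetric. A given $\rho$ meets $2N-3$ pairs, and a given node lies in $N-1$ pairs, so
\begin{equation}\label{eq:rows}
\sum_\tau K_{\rho\tau}\le6D(2N-3)+2(N-1)\sum_{i\in\rho}d_i\le16(N-1)D .
\end{equation}
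Put $b_\tau=\|\Delta_\tau U\|+\|\Delta_\tau Z\|$. By \eqref{eq:energy}, $\sum_\tau b_\tau^2\le24N$. The product rule $\Delta_\rho(fg)=g^\rho\Delta_\rho f+f\Delta_\rho g$, together with $\|g^\rho\|=\|g\|$, gives
\[
\|\Delta_\rho Q\|\le\frac1{4(N-1)}\sum_\tau K_{\rho\tau}b_\tau .
\]
By Cauchy--Schwarz and \eqref{eq:rows}, it follows that $\|\Delta_\rho Q\|^2\le\frac{D}{N-1}\sum_\tau K_{\rho\tau}b_\tau^2$. Sum over $\rho$, using \eqref{eq:rows} again, and apply Lemma \ref{lem:poincare}:
\begin{equation}\label{eq:conc}
\E(Q-1)^2\le\frac2N\cdot16D^2\sum_\tau b_\tau^2\le768D^2\le(28D)^2 .
\end{equation}

\medskip\noindent\textit{Step 3: The characteristic function.}
Let $g=e^{\ii tZ}$ and $\varphi(t)=\E g$. Taylor's formula gives
$|\Delta_\tau g-\ii t\,g\,\Delta_\tau Z|\le\frac12t^2(\Delta_\tau Z)^2$.
Insert this in \eqref{eq:identity}, which extends to complex $g$ by linearity. By \eqref{eq:first} and \eqref{eq:energy},
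\[
\bigl|\E(Zg)-\ii t\,\E(Qg)\bigr|\le\tfrac12t^2\cdot3D\cdot\E\Gamma(Z,Z)\le5t^2D .
\]
Now $\varphi'(t)=\ii\E(Zg)$, and $|\E(Qg)-\varphi(t)|\le28D$ by \eqref{eq:conc}. Therefore
\[
|\varphi'(t)+t\varphi(t)|\le(28|t|+5t^2)D .
\]
Since $\varphi(0)=1$, we conclude that
\[
\bigl|\varphi(t)-e^{-t^2/2}\bigr|
=\Bigl|\int_0^te^{(x^2-t^2)/2}\bigl(\varphi'(x)+x\varphi(x)\bigr)\,dx\Bigr|
\le\bigl(14t^2+2|t|^3\bigr)D .
\]
This proves the theorem. \qed

\end{document}
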